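# Structure-Preserving Anonymization that Resists Learned Links Reduces to Grouping

Claude

*Autonomous unpublished manuscript*

**Abstract** Association data can be anonymized by publishing its bipartite graph unchanged and hiding which entity sits at which node. Cormode, Srivastava, Yu and Zhang hide this mapping by grouping the nodes. We compare groupings with all other ways of hiding it, for an attacker who starts from a uniform prior on the mapping.

Take any bipartite graph with $N$ nodes, density $\alpha$, and average degree at least $d$ on each side. Suppose that some release answers all cut queries with expected maximum error $\varepsilon$, as a fraction of the edges. Suppose also that the attacker's average confidence in a true association is at most $\gamma$ after learning $\mathrm{poly}(1/\varepsilon,1/\gamma)\log^2N/\alpha$ random links. We prove that some grouping then has worst-case error $O(\varepsilon+d^{-1/2})$ and, before any links are learned, average confidence $O(\varepsilon)+\tilde O(\gamma^{1/3})$. On nearly regular graphs with $d\ge\mathrm{poly}(1/\varepsilon,1/\gamma)\log^2N$, the grouping also resists that many links. The groups may differ in size and need not be safe. A polynomial-time algorithm achieves the same bounds with $\varepsilon/\gamma$ in place of $\varepsilon$. A requirement of order $1/\alpha$ links is necessary.

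We also determine the worst case for nearly regular $n\times n$ graphs, when $\alpha$ lies between $\ln^2n/n$ and a small constant. Large groups always achieve error $O(\sqrt{\log(1/\alpha)/\log n})$. On some graphs without large dense spots, every structure-preserving release that beats this rate by a sufficient constant factor reveals 99% of the associations to a computationally unbounded attacker.

**Keywords** Privacy · Graph · Grouping · Cut norm · Query Answering

## 1 Introduction

A record of which patients received which drugs, or which viewers watched which films, is a bipartite graph whose edges are sensitive. Analysts want two things from such data. They want its structure, such as degrees, distances and motifs. They also want counts that involve the attributes of the entities, such as the number of prescriptions of a certain kind filled by patients of a certain age.

Cormode, Srivastava, Yu and Zhang [6] proposed to meet the first demand completely by publishing the unlabeled graph. The only remaining secret is the mapping from entities to nodes. They partition the nodes into groups and reveal which entities belong to each group. They show that suitable groupings resist both a *static* attacker, who sees only the release, and a *learned link* attacker, who also knows some associations. They assess utility by experiment.

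This leaves open how good the tradeoff is. Grouping is only one way to hide a mapping. A publisher could instead release noisy counts, a synthetic labeled graph, overlapping candidate lists, or a set of mappings described by a symmetry. When groupings perform badly on a graph, is the method at fault, or does the graph admit no good release at all? We answer this question graph by graph.

### 1.1 Our Contributions

We call any randomized release that accompanies the unlabeled graph a *scheme*. Its *error* is measured on all counts of edges between two sets of entities. Its *exposure* is the attacker's average confidence in a true association, starting from a uniform prior on the mapping.

Our main result, Theorem 1, is a converse to the security analysis of [6]. If any scheme has error $\varepsilon$ and exposure $\gamma$ against $\mathrm{poly}(1/\varepsilon,1/\gamma)\log^2N/\alpha$ random learned links, then some grouping has error $O(\varepsilon+d^{-1/2})$ in every possible world. Its static exposure is $O(\varepsilon)+\tilde O(\gamma^{1/3})$. If a small constant fraction of the edges is set aside, the loss in privacy is only polylogarithmic in $1/\gamma$.

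The theorem holds for every bipartite graph. It is informative when the average degree exceeds a polylogarithm, since sparser graphs may admit no scheme that resists so many links. For nearly regular graphs in this range, it characterizes when vanishing error and vanishing exposure against these attacks can be achieved together (Corollary 1).

The learned link requirement is essential. Some graphs have an accurate scheme that resists $\Omega(1/\alpha)$ links, although every accurate grouping exposes most of their edges (Proposition 1).

A semidefinite program followed by randomized rounding finds a grouping with the guarantees of Theorem 1, with $\varepsilon/\gamma$ in place of $\varepsilon$ (Theorem 2). The algorithm looks only at the unlabeled graph, so it is not open to minimality attacks [24].

Finally, we find the worst-case cost of publishing the structure for nearly regular $n\times n$ graphs with $\ln^2n/n\le\alpha\le2^{-16}$. The critical error is $\Theta(\sqrt{\log(1/\alpha)/\log n})$. Large groups attain it, and on some graphs every scheme with sufficiently smaller error permits almost complete reconstruction (Theorem 3). Differential privacy, which withholds the exact structure, achieves error $\tilde O(d^{-1/2})$.

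**Outline.** Section 2 sets up the model. Section 3 gives a scheme that no grouping can match. Section 4 proves the main theorem and gives the algorithm. Section 5 treats the worst case. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

### 2.1 Graph Model

The public graph is $G=(X,Y,E)$, with adjacency matrix $A$ and maximum degree $\Delta$. Write
$$m=|X|,\quad n=|Y|,\quad N=m+n,\quad e=|E|\ge1,\quad \alpha=\frac e{mn},\quad d=\frac e{\max(m,n)}.$$
The entity sets $V$ and $W$, of sizes $m$ and $n$, are public along with their attributes.

A *world* $\omega=(\pi,\sigma)$ is a pair of bijections $\pi:V\to X$ and $\sigma:W\to Y$. For a matrix $B$ on $X\times Y$, let $B^\omega(v,w)=B(\pi v,\sigma w)$. The *associations* are the pairs with $A^\omega(v,w)=1$. As in [6], all worlds are equally likely a priori.

**Definition 1** A *scheme* is a randomized map from $\omega$ to a release $Z$ with finitely many possible values. It may depend arbitrarily on the public information, and it need not be efficient.

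For a matrix $D$, let $D(S,T)$ be the sum of its entries over $S\times T$. Besides the Frobenius norm $\|D\|_F$ and its inner product, we use
$$\|D\|_\square=\max_{S,T}|D(S,T)|,\qquad \|D\|=\max_{\|t\|_\infty\le1}\|Dt\|_1 .$$
These satisfy $\|D\|_\square\le\|D\|=\|D^{\top}\|\le4\|D\|_\square$. Multiplication by a doubly stochastic matrix increases neither $\|D\|$ nor $\|D\|_F$. Logarithms and entropies are natural, and implied constants are absolute unless stated otherwise.

### 2.2 Privacy Goals

An attacker with information $\mathcal I$ has the matrix of *confidences* $B_{\mathcal I}=\mathbb E[A^\omega\mid\mathcal I]$.

**Definition 2** The *exposure* of $\mathcal I$ is the expected confidence in a uniformly random true association:
$$\mathrm{ex}(\mathcal I)=\mathbb E\langle A^\omega,B_{\mathcal I}\rangle/e=\mathbb E\|B_{\mathcal I}\|_F^2/e .$$
Let $L_1,L_2,\dots$ be uniformly random associations, independent of each other and of $Z$ given $\omega$. The exposure of a scheme *against $r$ links* is $\mathrm{ex}(Z,L_1,\dots,L_r)$. For $r=0$ we call it the *static exposure*.

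By Jensen's inequality, more information never lowers exposure. Exposure always lies in $[\alpha,1]$. A safe $(k,k)$-grouping has static exposure at most $1/k$ [6, Lemma 1].

### 2.3 Query Types and Utility

Queries on the structure alone are answered exactly from $G$. The basic query with predicates on both sides (type 2 in [6]) asks for the cut $A^\omega(S,T)$, where $S\subseteq V$ and $T\subseteq W$ are the selected entities. Since predicates are ad hoc, we allow all $S$ and $T$.

**Definition 3** A scheme has *error* at most $\varepsilon$ if answers $\mathrm{ans}_Z(S,T)$ can be computed from the release so that
$$\mathbb E\max_{S,T}|\mathrm{ans}_Z(S,T)-A^\omega(S,T)|\le\varepsilon e .$$

Draw a second world $\omega'$ from the posterior given $Z$. Both worlds are close to the same answers, so a scheme of error $\varepsilon$ satisfies
$$\mathbb E\|A^\omega-B_Z\|\le\mathbb E\|A^\omega-A^{\omega'}\|\le8\varepsilon e.\tag{1}$$

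**Definition 4** A *grouping* consists of a partition of $X$ and a partition of $Y$, chosen independently of $\omega$. It releases the set of entities mapped to each group. Its *width* is the maximum of $\|A^\omega-A^{\omega'}\|_\square/e$ over pairs of worlds with the same release.

Thus the width is the largest gap, over all queries, between the tight upper and lower bounds on the answer, divided by $e$. It is at least the error. If $B$ is constant on each block (a pair of groups), then the release determines $B^\omega$. Hence
$$\text{width}\le2\|A-B\|_\square/e.\tag{2}$$

Let $\Pi_1$ and $\Pi_2$ be the matrices that average over the groups of $X$ and $Y$, and let $\bar A=\Pi_1A\Pi_2$. The static confidence of the edge $(x,y)$ is its block density $\bar A(x,y)$. The static exposure is $\langle A,\bar A\rangle/e$.

### 2.4 Standard Inequalities

For distributions $p$ and $q$ we have $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ (Pinsker) and $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q)$. For $b,b'\in[0,1]$ we have $b'^2\le2b^2+8(\sqrt b-\sqrt{b'})^2$. So if $B$ and $B'$ have entries in $[0,1]$, and the entries of each sum to $e$, then
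$$\|B'\|_F^2\le2\|B\|_F^2+8e\min\{\mathrm{KL}(B/e\,\|\,B'/e),\ \mathrm{KL}(B'/e\,\|\,B/e)\}.\tag{3}$$

For independent random vectors $z_i\in\mathbb R^n$,
$$\mathbb E\max_{\|t\|_\infty\le1}\sum_i|\langle z_i,t\rangle|\le\max_{\|t\|_\infty\le1}\sum_i\mathbb E|\langle z_i,t\rangle|+2\Big(n\sum_i\mathbb E\|z_i\|_2^2\Big)^{1/2}.\tag{4}$$
Indeed, symmetrization and the contraction principle [17] bound the excess over the first term by $2\,\mathbb E\|\sum_i\xi_iz_i\|_1$, where the $\xi_i$ are random signs. Cauchy–Schwarz then gives (4).

Khintchine's inequality states that $\mathbb E|\langle s,z\rangle|\ge\|z\|_2/\sqrt2$ for a uniform sign vector $s$.

Finally, let $A$ be an $n\times n$ matrix with independent 0/1 entries. Let $H$ be its mean, and suppose that the entries of $H$ sum to at most $\mu$, where $\mu\ge n$. Bernstein's inequality and a union bound over sign vectors give, with probability $1-o(1)$,
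$$\|A-H\|=O(\sqrt{n\mu}).\tag{5}$$

## 3 Hiding the Mapping without Groups

A scheme can permute all the nodes in a coordinated way even when no two nodes are similar. Groupings cannot imitate this.

**Proposition 1** *Fix $\gamma\in(0,1)$. There are arbitrarily large graphs, with $d\to\infty$, on which*

*(a) some scheme has error $o(1)$ and exposure at most $\gamma$ against $\Omega(\gamma^2/\alpha)$ links, and*

*(b) every grouping of width at most $1/100$ has static exposure at least $1/2$.*

*Proof* Let $p=\gamma/14$ and $X=Y=[q]^2$, so $n=q^2$. Include each edge independently with probability
$$H(x,y)=p\,(\mathbf 1[x_1=y_1]+\mathbf 1[x_2=y_2]).$$
With high probability all degrees are $(2+o(1))pq$, so $\alpha=(2+o(1))p/q$. Also $\|A-H\|=o(e)$ by (5). Fix such a graph.

(a) The group $S_q\times S_q$ permutes the symbols in each coordinate. It acts on $X$ and $Y$ simultaneously and preserves $H$. Release the orbit of $\omega$. This determines $H^\omega$, so the error is $o(1)$.

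Let $r=\lfloor pq\rfloor$, and tell the attacker even the nodes at the ends of the $r$ links. This fixes at most $2r$ symbols in each coordinate and leaves the others uniformly permuted. At most $4rq$ nodes on each side contain a fixed symbol, and they meet at most $(8+o(1))pe$ edges. There are $o(e)$ edges with $x=y$. Every other edge has an orbit of at least $(q-2r-1)^3$ pairs, so its confidence is at most $e/(q-2r-1)^3\le5p$. The exposure is therefore at most $14p$.

(b) Suppose that $b$ nodes of $X$ lie in groups of size at least two. Let $\tau$ permute each group of $X$ cyclically. For random sign vectors $s,s'$, put $t(y)=(s_{y_1}+s'_{y_2})/2$. Then $(Ht)(x)$ equals $\frac{pq}2(s_{x_1}+s'_{x_2})$ plus a term that does not depend on $x$. Hence $\mathbb E|(Ht)(x)-(Ht)(\tau x)|\ge pq/2$ whenever $\tau x\ne x$.

Applying $\tau$ to a world does not change the release, so the width is at least $b/(16n)-o(1)$. Width at most $1/100$ thus forces $b\le0.17n$, and likewise on $Y$. More than half of the edges then join two singletons and have confidence 1. $\square$

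## 4 Universality of Groupings

The scheme above rests on a secret of only $O(\log n/\alpha)$ bits, for fixed $\gamma$. We now show that once a scheme withstands slightly more links, its privacy can be obtained locally, by a grouping.

**Outline.** Section 4.1 states the theorem. Section 4.2 extracts a fractional grouping from an arbitrary scheme, and Section 4.3 rounds it. Section 4.4 gives the algorithm, and Section 4.5 draws consequences.

### 4.1 Security of Groupings and its Converse

First, the static exposure of a grouping controls its exposure against links. The argument is that of [6, Theorem 2], in averaged form.

**Lemma 1** *A grouping with static exposure $\gamma$ has exposure at most $4\gamma+4r\Delta/e$ against $r$ links.*

*Proof* Tell the attacker the nodes at the ends of the links. The posterior is then that of the grouping in which these nodes are split off as singletons. Call a node affected if it is split off or if its group loses more than half of its members. At most $2r$ nodes on each side are affected, and they meet at most $4r\Delta$ edges. The block density of any other edge grows by a factor of at most 4. $\square$

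**Theorem 1** *Let $G$ be any bipartite graph. Let $0<\varepsilon,\gamma\le1/2$, and put $\delta=\min(\varepsilon,\gamma)$ and $\ell=\ln(2/\gamma)$. Suppose that some scheme has error at most $\varepsilon$ and exposure at most $\gamma$ against $r$ links, where*
$$r\ge r_0:=\frac{2\ln^2N}{\alpha\,\delta^5}.$$
*Then for every $\eta>0$ there is a grouping such that*

*(a) its width is $O(\varepsilon+d^{-1/2})$, and*

*(b) after $O(\varepsilon+\gamma+\eta)\,e$ edges are set aside, the static confidences of the remaining edges sum to $O(\gamma\ell^4/\eta^2)\,e$.*

*In particular, some grouping satisfies (a) and has static exposure $O(\varepsilon+\gamma^{1/3}\ell^{4/3})$.*

The last statement is the case $\eta=(\gamma\ell^4)^{1/3}$. For fixed $\varepsilon$ and $\gamma$, Proposition 1 shows that $r_0$ is optimal up to the factor $\ln^2N$.

### 4.2 From a Scheme to a Fractional Grouping

**Definition 5** A *fractional grouping* is a pair of symmetric doubly stochastic matrices, $P$ on $X$ and $Q$ on $Y$. The *crossing cost* of $P$ is
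$$\mathrm{cr}(P)=\max_{\|t\|_\infty\le1}\sum_{x,x'}P(x,x')\,|(At)_x-(At)_{x'}| .$$
The cost $\mathrm{cr}(Q)$ is defined in the same way with $A^\top$.

The plan is to leak the true positions of a few random entities. This destroys the coordination seen in Section 3. The next lemma shows that a scheme which resists links can afford such a leak.

**Lemma 2** *Suppose that a scheme has exposure at most $\gamma$ against $r$ links. Let $K$ be a random variable of entropy $\mathsf H(K)$ such that, given $\omega$, the links are independent of $(Z,K)$. Then $\mathrm{ex}(Z,K)\le2\gamma+8\,\mathsf H(K)/r$.*

*Proof* By the chain rule, some $i<r$ has $I(K;L_{i+1}\mid Z,L_{\le i})\le\mathsf H(K)/r$. Let $B$ be the confidence matrix given $(Z,L_{\le i})$, and let $B'$ be the one given $(Z,L_{\le i},K)$. The corresponding conditional laws of $L_{i+1}$ are $B/e$ and $B'/e$. So the mutual information above equals $\mathbb E\,\mathrm{KL}(B'/e\,\|\,B/e)$. By (3),
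$$\mathrm{ex}(Z,K)\le\mathbb E\|B'\|_F^2/e\le2\,\mathbb E\|B\|_F^2/e+8\,\mathsf H(K)/r\le2\gamma+8\,\mathsf H(K)/r.\qquad\square$$

**Lemma 3** *Under the hypotheses of Theorem 1, there is a fractional grouping with $P$ and $Q$ positive semidefinite,*
$$\mathrm{cr}(P),\ \mathrm{cr}(Q)\le76\,\varepsilon e\qquad\text{and}\qquad\langle A,PAQ\rangle\le276\,\gamma e .$$

*Proof* *Step 1: leaking positions.* Let $h=\lceil\ln N/(\alpha\delta^4)\rceil$, so that $h\ln N/r\le\delta$. For $i\le h$, choose $v_i\in V$ and $w_i\in W$ uniformly and independently of everything else, and let $K_i=(v_i,\pi v_i,w_i,\sigma w_i)$. Choose $j$ uniformly from $\{0,\dots,h-1\}$, and put $\mathcal I=(Z,j,K_{\le j})$.

Since $\mathsf H(K_{\le h})\le4h\ln N$, Lemma 2 gives
$$\mathrm{ex}(\mathcal I)\le2\gamma+32\delta\le34\gamma.\tag{6}$$

Write $I_*$ for mutual information under the posterior given $\mathcal I$. It is a random variable determined by $\mathcal I$. Let $U$ be any function of $\omega$ with at most $N$ values. For each value $z$ of $Z$, the chain rule gives
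$$\sum_{i<h}I(U;K_{i+1}\mid Z=z,K_{\le i})\le\ln N .$$
The variable $K_{i+1}$ contains $(w,\sigma w)$ for an independent uniform $w$. Equivalently, it contains $(\sigma^{-1}y,y)$ for an independent uniform $y$. Since $n\ln N/h\le\delta^4e/m$, we obtain
$$\mathbb E\Big[\sum_wI_*(U;\sigma w)\,\Big|\,Z\Big]\le\frac{\delta^4e}m,\qquad\mathbb E\Big[\sum_yI_*(U;\sigma^{-1}y)\,\Big|\,Z\Big]\le\frac{\delta^4e}m.\tag{7}$$

Define the doubly stochastic matrices
$$M_1(v,x)=\Pr[\pi v=x\mid\mathcal I],\qquad M_2(w,y)=\Pr[\sigma w=y\mid\mathcal I].$$
Put $P=M_1^\top M_1$ and $Q=M_2^\top M_2$.

*Step 2: privacy.* The matrix $B_{\mathcal I}/e$ is the average, over edges $(x,y)$, of the posterior law of $(\pi^{-1}x,\sigma^{-1}y)$. The matrix $M_1AM_2^\top/e$ is the average of the products of the two marginals. By joint convexity of relative entropy and (7),
$$\mathbb E\,\mathrm{KL}\big(B_{\mathcal I}/e\,\big\|\,M_1AM_2^\top/e\big)\le\frac1e\,\mathbb E\sum_{(x,y)\in E}I_*(\pi^{-1}x;\sigma^{-1}y)\le\delta^4 .$$
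Now (3) and (6) give
$$\mathbb E\langle A,PAQ\rangle=\mathbb E\|M_1AM_2^\top\|_F^2\le(68\gamma+8\delta^4)e\le69\gamma e .$$

*Step 3: crossing cost.* Condition on $\mathcal I$ and fix $t\in[-1,1]^Y$. Put $t^\sigma(w)=t(\sigma w)$ and $\bar t=\mathbb E[t^\sigma\mid\mathcal I]$. Note that $(At)_{\pi v}=(A^\omega t^\sigma)_v$. With $\omega'$ an independent draw from the posterior,
$$\begin{aligned}\sum_{x,x'}P(x,x')|(At)_x-(At)_{x'}|&=\mathbb E\big[\|A^\omega t^\sigma-A^{\omega'}t^{\sigma'}\|_1\,\big|\,\mathcal I\big]\\&\le2\,\mathbb E\big[\|A^\omega-B_Z\|\,\big|\,\mathcal I\big]+2\,\mathbb E\big[\|B_Z(t^\sigma-\bar t)\|_1\,\big|\,\mathcal I\big].\end{aligned}\tag{8}$$

We bound the last term uniformly in $t$. Define
$$R_w=\sum_{w'}I_*(\sigma w;\sigma w'),\qquad a_v=\sum_wB_Z(v,w),\qquad c_v=\sum_wB_Z(v,w)R_w .$$
By Pinsker's inequality, the posterior covariance of $t^\sigma(w)$ and $t^\sigma(w')$ has square at most $2I_*(\sigma w;\sigma w')$. By Cauchy–Schwarz and $B_Z\le1$, the posterior variance of $(B_Zt^\sigma)_v$ is then at most $a_v\sqrt{2c_v}$. Since $\sum_va_v=e$, Hölder's inequality gives
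$$\mathbb E\big[\|B_Z(t^\sigma-\bar t)\|_1\,\big|\,\mathcal I\big]\le\sum_va_v^{1/2}(2c_v)^{1/4}\le e^{1/2}m^{1/4}\Big(2\sum_vc_v\Big)^{1/4}.$$

The right side does not depend on $t$. Because $B_Z$ is determined by $Z$, (7) gives $\mathbb E\sum_vc_v\le\delta^4e^2/m$. So the right side has expectation at most $2^{1/4}\delta e$. Taking the maximum over $t$ in (8) and using (1), we get
$$\mathbb E\,\mathrm{cr}(P)\le16\varepsilon e+3\delta e\le19\varepsilon e .$$
The same holds for $Q$ by symmetry. By Markov's inequality, for some value of $\mathcal I$ all three quantities are at most four times their bounds. $\square$

### 4.3 Rounding a Fractional Grouping

The rounding must be accurate for exponentially many queries at once, although it keeps only a sample of the rows of $P$. This is possible because of privacy itself. The matrix $A$ is close in cut norm to $PAQ$, whose Frobenius norm is small, and that small norm pays for the sampling.

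**Lemma 4** *Let $\varepsilon>0$ and $0<\gamma\le1/2$. Let $(P,Q)$ be a fractional grouping with $\mathrm{cr}(P),\mathrm{cr}(Q)\le\varepsilon e$ and $\|PAQ\|_F^2\le300\gamma e$. One can sample a grouping in polynomial time that, for each $\eta>0$, satisfies (a) and (b) of Theorem 1 with probability at least $1/2$.*

*Proof* We partition $X$ as follows, and we partition $Y$ in the same way, independently.

Let $k$ be the largest power of two with $k\le1/\gamma$. The *scales* are $1,2,4,\dots,k$, and $J$ denotes their number. Put $\Lambda=\lceil8\ln(1/\gamma)\rceil$. Both $J$ and $\Lambda$ are $O(\ell)$. For $u,x\in X$, let $g(u,x)$ be the largest scale $g$ with $gP(u,x)\le1$. Then
$$1/g(u,x)\le2P(u,x)+2\gamma.\tag{9}$$

A *site* is a triple $c=(u,g,i)$, consisting of a *center* $u\in X$, a scale $g$ and an index $i\in[\Lambda]$. Put $p_c(x)=gP(u,x)$ if $g(u,x)=g$, and $p_c(x)=0$ otherwise.

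1. Open each site independently with probability $1/g$. Let $\mu_x=\sum_{c\text{ open}}p_c(x)$.
2. If $\mu_x<\Lambda/2$, leave $x$ alone as a singleton. Otherwise $x$ joins an open site $c$, chosen with probability $p_c(x)/\mu_x$, independently of the other nodes.
3. The nodes that join the same site form a group.

The sum $\mu_x$ has mean $\Lambda$ and independent terms in $[0,1]$. So $x$ is left alone with probability at most $\exp(-\Lambda/8)\le\gamma$. Given the open sites, $x$ joins $c$ with probability at most $2p_c(x)/\Lambda$. Hence
$$\Pr[x\text{ joins a site with center }u]\le2P(u,x).\tag{10}$$
Let $u(x)$ be the center of the site that $x$ joins, with $u(x)=x$ if $x$ is left alone.

*Width.* Let $C=PAQ$, with rows $C_x$. We have $\|A-PA\|\le\mathrm{cr}(P)$ and $\|A-AQ\|\le\mathrm{cr}(Q)$, so $\|A-C\|\le2\varepsilon e$. Consequently, for all $t\in[-1,1]^Y$,
$$\sum_{u,x}P(u,x)\,|\langle C_x-C_u,t\rangle|\le5\varepsilon e.\tag{11}$$
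Also,
$$\sum_{u,x}P(u,x)\,\|C_x-C_u\|_2^2\le4\|C\|_F^2\le1200\gamma e.\tag{12}$$

Put $z_x=C_x-C_{u(x)}$. The map $x\mapsto C_{u(x)}$ is constant on groups, and averaging contracts the $\ell_1$ norm. Therefore
$$\|C-\Pi_1C\|\le2\max_t\sum_x|\langle z_x,t\rangle| .$$

Given the open sites, the $z_x$ are independent, so we can apply (4) to them. By (10) and (12), the last term of (4) has expectation $O(\sqrt{ne})$. The first term is at most
$$F=\max_t\sum_{c=(u,g,i)\text{ open}}\ \sum_x\frac{2p_c(x)}\Lambda\,|\langle C_x-C_u,t\rangle| .$$

To bound $\mathbb EF$, draw for each site $c=(u,g,i)$ an independent node $x_c$ from the distribution $P(u,\cdot)$. Let
$$z'_c=\begin{cases}\frac{2g}\Lambda(C_{x_c}-C_u)&\text{if $c$ is open and }g(u,x_c)=g,\\0&\text{otherwise.}\end{cases}$$
By Jensen's inequality, $\mathbb EF\le\mathbb E\max_t\sum_c|\langle z'_c,t\rangle|$. The $z'_c$ are independent. By (11) and (12),
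$$\sum_c\mathbb E|\langle z'_c,t\rangle|\le10\varepsilon e,\qquad\sum_c\mathbb E\|z'_c\|_2^2\le\frac{4k}\Lambda\cdot1200\gamma e=O(e).$$
A second use of (4) gives $\mathbb EF=O(\varepsilon e+\sqrt{ne})$.

Now $\sqrt{ne}\le e/\sqrt d$ and $\|A-\Pi_1A\|\le\|C-\Pi_1C\|+2\|A-C\|$. The same bounds hold on $Y$, so
$$\mathbb E\|A-\bar A\|\le\mathbb E\|A-\Pi_1A\|+\mathbb E\|A-A\Pi_2\|=O(\varepsilon+d^{-1/2})\,e.\tag{13}$$

*Edges set aside.* Let $\theta=\eta/(\Lambda J)$. Call the group of a site of scale $g$ *large* if it has at least $\theta g$ members. Set aside every edge with an endpoint that is not in a large group.

Nodes of $X$ that are left alone meet at most $\gamma e$ edges in expectation. The nodes in the other groups of $X$ that are not large have total degree at most
$$\sum_{(u,g,i)\text{ open}}\theta g\deg(u)+\sum_x|\deg(x)-\deg(u(x))| .$$
The first sum has expectation $\theta\Lambda Je=\eta e$. The second has expectation at most $2\,\mathrm{cr}(P)$, by (10) and the choice $t=\mathbf 1$ in Definition 5. Counting both sides, $O(\varepsilon+\gamma+\eta)e$ edges are set aside in expectation.

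*Remaining edges.* Let $\Pi'_1$ be $\Pi_1$ with all entries outside the large groups set to zero, and define $\Pi'_2$ likewise. The confidences of the remaining edges sum to $\langle A,\Pi_1'A\Pi_2'\rangle$. For $x\ne x'$,
$$\mathbb E\,\Pi'_1(x,x')\le\sum_{c=(u,g,i)}\frac1g\cdot\frac{4p_c(x)p_c(x')}{\Lambda^2}\cdot\frac1{\theta g}\le\frac4\theta\,(P^2)(x,x').$$
On the diagonal, (10) and (9) give
$$\mathbb E\,\Pi'_1(x,x)\le\sum_u\frac{2P(u,x)}{\theta\,g(u,x)}\le\frac4\theta\big((P^2)(x,x)+\gamma\big).$$
So $\mathbb E\,\Pi_1'\le\frac4\theta(P^2+\gamma I)$ entrywise, and likewise for $\Pi_2'$ with $Q$. The two sides are independent and all entries are nonnegative. Hence
$$\mathbb E\langle A,\Pi_1'A\Pi_2'\rangle\le\frac{16}{\theta^2}\Big(\|PAQ\|_F^2+\gamma\|PA\|_F^2+\gamma\|AQ\|_F^2+\gamma^2e\Big)=O(\gamma\ell^4/\eta^2)\,e .$$

With probability at least $1/2$, all three quantities are at most six times their expectations. Then (b) holds, and (a) follows from (13) and (2). $\square$

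*Proof of Theorem 1* The matrices of Lemma 3 have eigenvalues in $[0,1]$. So $\|PAQ\|_F^2\le\langle A,PAQ\rangle\le276\gamma e$. Apply Lemma 4 with $76\varepsilon$ in place of $\varepsilon$. $\square$

### 4.4 Finding a Grouping

The quantity $\langle A,PAQ\rangle$ is not jointly convex in $P$ and $Q$. We replace it by a convex quantity, at the cost of a factor $1/\gamma$.

**Theorem 2** *There is a randomized polynomial-time algorithm whose input is $G$ and $\gamma$, with the following property. If the hypotheses of Theorem 1 hold for some $\varepsilon$, then for each $\eta>0$, with probability at least $1/2$, the output satisfies (a) and (b) with $\varepsilon/\gamma$ in place of $\varepsilon$.*

*Proof* Let $\lambda=1/\gamma$. For a fractional grouping $(P,Q)$, define the operator
$$\mathcal L(D)=D+\lambda(I-P)D+\lambda D(I-Q).$$
It is positive definite and depends affinely on $(P,Q)$. Put $\Phi(P,Q)=\langle A,\mathcal L^{-1}A\rangle$. By Schur complements, an upper bound on $\Phi$ is a linear matrix inequality.

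Let $p_i$ and $q_j$ be the eigenvalues of $P$ and $Q$, and let $a_{ij}$ be the entries of $A$ in orthonormal eigenbases. Then
$$\Phi(P,Q)=\sum_{i,j}\frac{a_{ij}^2}{1+\lambda(1-p_i)+\lambda(1-q_j)}.\tag{14}$$
For $p,q\in[0,1]$ we have $(1-p)+(1-q)\ge1-pq$. By convexity, $1/(1+\lambda(1-u))\le u+\gamma$ for $u\in[0,1]$. So the pair from Lemma 3 has
$$\Phi\le\langle A,PAQ\rangle+\gamma e\le277\gamma e .$$

Next, $\mathrm{cr}(P)=\|D_P\|$, where $D_P$ has one row $P(x,x')(A_x-A_{x'})$ for each pair $x,x'$. This matrix is linear in $P$. Define $D_Q$ likewise. For any matrix $D$, let
$$\|D\|_G=\min\left\{\tfrac12\Big(\sum_i b_i+\sum_j b'_j\Big):\begin{pmatrix}\mathrm{diag}(b)&D\\D^\top&\mathrm{diag}(b')\end{pmatrix}\succeq0\right\}.$$
Grothendieck's inequality and semidefinite duality give $\|D\|\le\|D\|_G\le2\|D\|$ (see [1]).

Minimize $\|D_P\|_G+\|D_Q\|_G$ over fractional groupings subject to $\Phi\le300\gamma e$. This is a semidefinite program of polynomial size. Lemma 3 supplies a point of value $O(\varepsilon e)$ that meets the constraint with slack. So in polynomial time we find a feasible pair with crossing costs at most $O(\varepsilon e)+\gamma^2$.

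Now put
$$P'=(I+\lambda(I-P))^{-1}=\frac1{1+\lambda}\sum_{j\ge0}\Big(\frac\lambda{1+\lambda}\Big)^jP^j,$$
and define $Q'$ likewise. These form a fractional grouping. The triangle inequality along a random walk gives $\mathrm{cr}(P^j)\le j\,\mathrm{cr}(P)$, and the mean of $j$ in the series is $\lambda$. Hence $\mathrm{cr}(P')$ and $\mathrm{cr}(Q')$ are at most $O(\varepsilon e/\gamma)+\gamma$. Comparison with (14) gives
$$\|P'AQ'\|_F^2=\sum_{i,j}\frac{a_{ij}^2}{(1+\lambda(1-p_i))^2(1+\lambda(1-q_j))^2}\le\Phi(P,Q)\le300\gamma e .$$
Apply Lemma 4 to $(P',Q')$. The additive term is absorbed, since $\gamma/e\le\min(\gamma,d^{-1/2})$. $\square$

### 4.5 Consequences

**Corollary 1** *Consider a sequence of graphs with $\Delta=O(e/\min(m,n))$ and $d/\ln^2N\to\infty$. The following are equivalent.*

*(i) For some $r$ with $r\alpha/\ln^2N\to\infty$, there are schemes with error $o(1)$ and exposure $o(1)$ against $r$ links.*

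*(ii) There are groupings with width $o(1)$ and static exposure $o(1)$.*

*Proof* Given (i), apply Theorem 1 with $\varepsilon=\gamma$ tending to zero slowly enough. Given (ii), note that $1/\alpha=\min(m,n)/d$. So we can choose $r$ with $r\alpha/\ln^2N\to\infty$ and $r\Delta/e\to0$, and apply Lemma 1. $\square$

**The term $d^{-1/2}$.** This term costs nothing when each side of $G$ is regular. Suppose, by symmetry, that the rows have degree $d$, and let $D=A^\omega-B_Z$. Every row of $D$ has Euclidean norm at most $\sqrt{2d}$. Khintchine's inequality then gives $\|D\|\ge\|D\|_F^2/(2\sqrt d)$. Static exposure at most $1/2$ means that $\mathbb E\|D\|_F^2\ge e/2$. By (1), $\varepsilon\ge1/(32\sqrt d)$. So on these graphs the width in Theorem 1 is $O(\varepsilon)$.

**Query answering.** Every cut query can be answered by the certified interval $\bar A^\omega(S,T)\pm\|A-\bar A\|_G$. This interval is computable in polynomial time from the release, and (13) bounds its length.

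The width also controls longer joins. Consider the number of homomorphic matches of a tree pattern with $h$ edges and a predicate on each variable. In two worlds with the same release, these numbers differ by at most $h\Delta^{h-1}e$ times the width. To see this, pass from one world to the other one pattern edge at a time. Each step changes the count by $f^\top(A^\omega-A^{\omega'})f'$, for nonnegative vectors with $\|f\|_\infty\|f'\|_\infty\le\Delta^{h-1}$.

**Safe groupings.** A grouping is *safe* if no two nodes in a group share a neighbor [6]. Our groupings need not be safe, but they can be refined to safe ones, and refinement never increases the width. Fix an integer $k$. Each node shares a neighbor with fewer than $\Delta^2$ others. By the Hajnal–Szemerédi theorem [12], a graph of maximum degree below $\Delta^2$ has a proper $\Delta^2$-coloring with class sizes differing by at most one. So every group of at least $k\Delta^2$ nodes splits into safe groups of size at least $k$. Split all other groups into singletons.

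An edge that had confidence at most $(k\Delta^2)^{-2}$ had an endpoint in a group of at least $k\Delta^2$ nodes. After refinement, its confidence is at most $1/k$, by [6, Lemma 1].

## 5 The Price of Publishing the Structure

Cormode et al. observed that two groupings, each harmless alone, can be damaging when both are published. We show that the unlabeled graph can be damaging together with *any* sufficiently accurate release. In this section $m=n$ and
$$\rho=\sqrt{\ln(1/\alpha)/\ln n}.$$

**Theorem 3**

*(a) Every $n\times n$ graph with density $\alpha\le1/2$ and $\Delta\le\alpha n^{5/4}$ has a grouping of width $O(\rho)$ in which all groups have at least $\sqrt n$ nodes.*

*(b) For every $\kappa>0$ there is $c>0$ such that the following holds for all large $n$ and all $\alpha$ with $\ln^2n/n\le\alpha\le2^{-16}$. There is an $n\times n$ graph with these properties:*

- *All degrees are $(1+o(1))\alpha n$.*
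- *Any two sets of at least $\sqrt n$ nodes, one on each side, span density $O(\alpha^{1/4})$.*
- *For every scheme with error at most $c\rho$, a computationally unbounded static attacker can list $e$ pairs that include at least $(1-\kappa)e$ true associations in expectation.*

On the graphs of (b), the grouping of (a) keeps *every* confidence at $O(\alpha^{1/4})$. A constant-factor change in the error therefore separates this level of privacy from almost complete disclosure.

*Proof* (a) We use the weak regularity argument [10] with an entropy potential, as in [23]. Start with one group on each side. While some $S,T$ have $|(A-\bar A)(S,T)|>2\rho e$, split every group by $S$ or $T$.

The relative entropy of $\bar A/e$ from the uniform distribution lies in $[0,\ln(1/\alpha)]$. By the chain rule and Pinsker's inequality, each step raises it by at least $8\rho^2$. So there are at most $(\ln n)/8$ steps, and each side ends with at most $n^{1/8}$ groups.

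On each side, the groups smaller than $\sqrt n$ contain at most $n^{5/8}$ nodes. Merge them into the largest group, which has at least $n^{7/8}$ nodes. Form $B$ from $\bar A$ by giving each moved row, and then each moved column, the values of its new group. Row and column sums stay $O(\Delta)$, so
$$\|B-\bar A\|_\square=O(\Delta n^{5/8})=O(n^{-1/8}e)=O(\rho e).$$
The matrix $B$ is constant on the new blocks, and (2) applies.

(b) *The graph.* Let $q=\lfloor\alpha^{-1/4}\rfloor$, so $16\le q\le n^{1/4}$. Let $h=\lceil12\ln n/\ln q\rceil$, which is $O(\rho^{-2})$. Put $\mathcal J=[h]\times[q]$.

Give each node $z$ a uniform *word* in $[q]^h$ and a uniform *probe* $a(z)\in\mathcal J$, all independent. Let $u(z)\in\{0,1\}^{\mathcal J}$ indicate the $h$ pairs (position, letter) of the word of $z$. Include each edge independently with probability
$$H(x,y)=\frac{\alpha q}2\big(u(x)_{a(y)}+u(y)_{a(x)}\big)\le\frac1q .$$

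Each degree is binomial with parameters $n$ and $\alpha$. The following hold with high probability, by Chernoff bounds and (5).

- All degrees are $(1+o(1))\alpha n$.
- Any two sets of at least $\sqrt n$ nodes span density at most $2/q$. For a given pair $S,T$, this fails with probability at most $\exp(-|S||T|/(3q))$, which suffices for a union bound.
- On each side, every probe occurs at least $n/(2qh)$ times.
- $\|A-H\|=O(n\sqrt{\alpha n})=o(\rho e)$.

*Rigidity.* For permutations $\tau$ of $X$ and $\tau'$ of $Y$, write $H'(x,y)=H(\tau x,\tau'y)$. We claim that with high probability, for all $\tau$ and $\tau'$,
$$\text{if $\tau$ or $\tau'$ moves at least $\kappa n$ nodes, then }\|H-H'\|=\Omega(\kappa\rho e).\tag{15}$$
By symmetry it suffices to treat $\tau$. Condition on the words and probes of $Y$. Let $Y_j$ be the set of nodes of $Y$ with probe $j$, so $|Y_j|\ge n/(2qh)$.

For $s\in\{\pm1\}^{\mathcal J}$, put $t(y)=s_{a(y)}$. Expanding the definition of $H$ gives
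$$((H-H')t)_x=\frac{\alpha q}2\,\langle s,\phi_\Gamma(x,\tau x)\rangle,$$
where
$$\phi_\Gamma(x,x')_j=|Y_j|\,u(x)_j+\sum_{y\in Y_j}u(y)_{a(x)}-(\Gamma_1u(x'))_j-\Gamma_2(j,a(x')),$$
$$\Gamma_1(j,j')=|\{y\in Y_j:a(\tau'y)=j'\}|,\qquad\Gamma_2(j,j')=\sum_{y\in Y_j}u(\tau'y)_{j'} .$$
The permutation $\tau'$ enters only through $\Gamma=(\Gamma_1,\Gamma_2)$. This has at most $(n+1)^{2(qh)^2}=\exp(o(n))$ possible values.

Fix $\Gamma$. Call a pair $(x,x')$ of distinct nodes *close* if $\|\phi_\Gamma(x,x')\|_2<n/(4q\sqrt h)$. Only the first term of $\phi_\Gamma$ involves the word of $x$. Fix everything else. If two words both make the pair close and differ in $b$ positions, then
$$\frac n{2qh}\sqrt{2b}<\frac n{2q\sqrt h},$$
so $b<h/2$. A uniform word is within distance $h/2$ of a given word with probability at most $2^hq^{-h/2}\le q^{-h/4}\le n^{-3}$. So the pair is close with probability at most $n^{-3}$.

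For disjoint pairs these events are independent. Let $b_0=\lceil\kappa n/6\rceil$. The probability that some $\Gamma$ admits $b_0$ disjoint close pairs is at most
$$\exp(o(n))\,n^{2b_0}\,n^{-3b_0}=o(1).$$

Assume that this does not happen, and let $\tau$ move at least $\kappa n$ nodes. Each pair $(x,\tau x)$ meets at most two others. So at least $\kappa n/2$ moved nodes $x$ have $(x,\tau x)$ not close. Khintchine's inequality for a random $s$ now gives
$$\|H-H'\|\ge\frac{\kappa n}2\cdot\frac{\alpha q}2\cdot\frac1{\sqrt2}\cdot\frac n{4q\sqrt h}=\Omega(\kappa\rho e).$$
This proves (15).

Fix a graph with all of these properties. Since $\|A-H\|=o(\rho e)$, there is an absolute constant $c_1>0$ with the following property for large $n$. Any two worlds with $\|A^\omega-A^{\omega'}\|_\square<c_1\kappa\rho e$ differ on fewer than $\kappa n$ entities on each side.

*The attack.* The attacker chooses the world $\hat\omega$ that minimizes $\max_{S,T}|\mathrm{ans}_Z(S,T)-A^{\hat\omega}(S,T)|$, and lists its associations. Then $\|A^\omega-A^{\hat\omega}\|_\square$ is at most twice the largest error in the answers.

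Take $c=c_1\kappa^2/3$. By Markov's inequality, with probability at least $1-\kappa$ that largest error is at most $c_1\kappa\rho e/3$. In that case $\hat\omega$ misplaces fewer than $\kappa n$ entities on each side, so it misses at most $3\kappa e$ associations. The expected number missed is at most $4\kappa e$. Replacing $\kappa$ by $\kappa/4$ completes the proof. $\square$

For comparison, differentially private algorithms answer all cut queries with additive error $\tilde O(\sqrt{ne})$ at a constant privacy level [9, 11]. In our normalization this is error $\tilde O(d^{-1/2})$. At $\alpha=n^{-1/2}$ it is $\tilde O(n^{-1/4})$, whereas $\rho$ is a constant. The unlabeled graph alone has static exposure $\alpha$, and the private answers alone protect each edge in the sense of differential privacy. By Theorem 3, publishing both can reveal almost every association.

## 6 Related Work

The model, the two kinds of attack and the use of groupings come from Cormode et al. [6]. Attacks on unlabeled graphs with outside information include those of Backstrom et al. [2] and Narayanan and Shmatikov [20]. Kifer [14] attacks group-based releases by learning correlations from the data, and Kifer and Machanavajjhala [15] show that useful releases require assumptions about the attacker. These results limit the reach of our positive statements, which assume a uniform prior. Cullina et al. [7] study when a stochastic block model resists de-anonymization while its communities remain recoverable.

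Reconstruction from accurate answers goes back to Dinur and Nissim [8]. Rastogi et al. [22] locate a boundary between privacy and utility for counting queries on a table. For graph cuts under differential privacy, see [9, 11] and the recent bounds of Liu and Meng [18]. Reconstruction bounds for cuts operate at error about $d^{-1/2}$. Theorem 3 operates at the much larger error $\rho$, because the attacker knows the graph up to relabeling. Infeld [13] shows that partitions are optimal for a different objective, the number of perfect matchings in an anonymity system with a given number of edges. We know of no earlier result that compares groupings with all releases on a given graph.

Several of our tools are borrowed. Inequality (7) is the pinning, or correlation rounding, lemma of Montanari [19], Barak et al. [3] and Raghavendra and Tan [21]. Opening random sites and assigning nodes to them is in the spirit of the rounding of Kleinberg and Tardos [16]. The relaxation of the cut norm is that of Alon and Naor [1].

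Theorem 3(a) is a routine form of weak regularity [10, 23]; see Bodwin and Vempala [4] for other sparse versions. The rate $1/\sqrt{\log n}$ is familiar from lower bounds for weak regularity [5] and for graphon estimation [25], and our use of many nearly orthogonal cuts follows that tradition. Theorem 3(b) needs a different property, namely rigidity under all relabelings, which is what lets it cover every scheme.

## 7 Concluding Remarks

We have shown that, under a uniform prior, resistance to $\mathrm{poly}(1/\varepsilon,1/\gamma)\log^2N/\alpha$ learned links leaves little room to improve on groupings for cut queries. Some grouping matches the error $\varepsilon$ up to a constant factor and an additive $O(d^{-1/2})$, with static exposure $O(\varepsilon)+\tilde O(\gamma^{1/3})$. When groupings fail badly on a graph, the publisher must give up accuracy, resistance to links, or the exact structure.

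Several questions remain. Our algorithm loses a factor $1/\gamma$ that the existence theorem does not, and we do not know whether this is necessary. We have not determined the best exponent of $\gamma$, or the best power of $\ln N$ in $r_0$. Theorem 1 controls average confidence, so a small fraction of the edges may be fully exposed. It also says little about graphs of constant average degree, such as the bibliographic data studied in [6].

## References

1. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.
2. L. Backstrom, C. Dwork, and J. Kleinberg. Wherefore art thou R3579X? In *WWW*, 2007.
3. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.
4. G. Bodwin and S. Vempala. A unified view of graph regularity via matrix decompositions. arXiv:1911.11868.
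5. D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22, 2012.
6. G. Cormode, D. Srivastava, T. Yu, and Q. Zhang. Anonymizing bipartite graph data using safe groupings. *The VLDB Journal*, 19(1):115–139, 2010.
7. D. Cullina, K. Singhal, N. Kiyavash, and P. Mittal. On the simultaneous preservation of privacy and community structure in anonymized networks. arXiv:1603.08028.
8. I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.
9. M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee. Differentially private release of synthetic graphs. In *SODA*, 2020.
10. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.
11. A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. In *TCC*, 2012.
12. A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and its Applications II*, 1970.
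13. E. J. Infeld. k-Anonymity by partitions maximizes perfect matchings. arXiv:2606.10133.
14. D. Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.
15. D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.
16. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49(5), 2002.
17. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
18. C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.
19. A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.
20. A. Narayanan and V. Shmatikov. De-anonymizing social networks. In *IEEE Symposium on Security and Privacy*, 2009.
21. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
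22. V. Rastogi, D. Suciu, and S. Hong. The boundary between privacy and utility in data publishing. In *VLDB*, 2007.
23. T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1(1), 2006.
24. R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, 2007.
25. O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. arXiv:1703.05101.
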